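\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sign}{\operatorname{sign}}

\title{Dynamic Median Consensus over a Round-Robin Channel with Doubly Logarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much memory agents need in order to agree on a median over a scheduled broadcast channel, the setting of the underwater protocol of Vasiljevi\'c, Petrovi\'c, Arbanas and Bogdan. The agents are deterministic and anonymous, start together, measure $w$-bit values, and act only when they send or hear a packet. The communication graph is fixed, connected and undirected, and no packet is lost. If a bound $\Delta$ on the number of neighbours is known, then $\Theta(w+\log\log\Delta)$ bits per agent are necessary and sufficient, for networks of unrestricted size. The protocol that attains this bound sends one bit per slot and reaches the exact median of constant measurements in polynomial time. It also follows time-varying measurements, up to a polynomial time shift, in all but polynomially many cycles. For fixed $w$ and large $\Delta$, its agents have exponentially fewer bits than it takes to count their neighbours. If no degree bound is known, the optimum for fixed $w$ rises to $\log_2\Delta\pm O(1)$ bits, the size of one neighbour counter.
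\end{abstract}

\section{Introduction}

Underwater sensors that share an acoustic channel have to speak in turns, so each of them hears its neighbours one packet at a time. Vasiljevi\'c et al.\ \cite{source} designed a median consensus protocol for this situation and ran it on their aMussel robots. Whenever agent $i$ hears agent $j$, itself included, it applies
\begin{equation}
\begin{split}
x_i&\leftarrow x_i+\beta(x_j-x_i)+\frac{\alpha}{r_i}\sign(z_i-x_i)+y_i,\\
y_i&\leftarrow y_i+\gamma\big((x_j-x_i)-\kappa y_i\big),
\end{split}
\label{eq:source}
\end{equation}
where $z_i$ is its measurement. The agent does not know who is speaking and keeps no table of neighbours. It holds two real numbers and the size $r_i$ of its neighbourhood, which \cite{source} introduces to cope with the schedule. The gain is restricted to $\beta<1/n^2$, where $n$ is the number of agents.

We ask how far this economy can be pushed by \emph{any} rule that handles anonymous packets one at a time. A median is a statement about counts, and a broadcast is copied to every neighbour. One might therefore expect that an agent with $\Delta$ neighbours needs at least the $\log\Delta$ bits occupied by $r_i$.

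The median protocols of \cite{FGP,YCK}, like \eqref{eq:source}, have real-valued states. Finite memory has been studied mainly for majority, which is the median of binary values. Two bits suffice when random pairs of neighbours interact \cite{BTV,MPV}, because such interactions break symmetry. Hendrickx, Olshevsky and Tsitsiklis \cite{HOT} gave a deterministic protocol whose memory is independent of $n$. It addresses neighbours through numbered ports, and its memory grows with the degree. Closest to our work is the protocol of Czerner, Guttenberg, Helfrich and Esparza \cite{CGHE}, which decides majority without ports when a degree bound $\Delta$ is known. Its agents hold integers from a range proportional to $\Delta$, and so use $\Omega(\log\Delta)$ bits. We know of no earlier deterministic protocol for general anonymous networks that uses $o(\log\Delta)$ bits. Message length in anonymous dynamic networks is studied in \cite{onebit}. On directed graphs, anonymous broadcast can compute very little without knowledge of out-degrees \cite{HT}.

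\textbf{The main contribution} of this paper is a pair of matching bounds for deterministic anonymous agents on a fixed, lossless network. With a known degree bound, the memory needed for the median of $w$-bit measurements is $\Theta(w+\log\log\Delta)$. Without one, it is $\log\Delta\pm O(1)$ for fixed $w$. The cost of counting $r_i$ is thus unavoidable precisely when the designer has no bound on it.

The lower bounds are short pumping arguments of a classical kind \cite{SHL}. Pritchard and Vempala \cite{PV} used the same periodicity to describe automata that read their neighbours sequentially. The harder part is to show that no graph forces a larger bound. A single machine can compare two counts through their residues in doubly logarithmic space \cite{DMS}, and this handles a star. On a general graph the counts are spread over agents that cannot elect a unique leader, address a neighbour, or wait for a time comparable to the diameter.

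Our construction uses several known ideas. Ratios between the sizes of classes of anonymous agents are found by counting edges in two ways, as in \cite{DV}. The network serves as the tape of a Turing machine, as in \cite{AEK}. Coordination relies on echoes \cite{Chang}, on local synchronization \cite{Awerbuch}, and on restarts with fewer leaders, as in \cite{CGHE}. What we add is a way to find and measure suitable classes without ever storing a class name, a distance or a degree at an agent.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} states the theorems and proves the lower bounds. Section~\ref{sec:protocol} constructs the protocol, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem description}

A \emph{network} is a connected undirected graph on a set $V$ of $n\ge2$ agents, together with an order in which they transmit. Its \emph{degree} is the largest number of neighbours of an agent. Time is divided into cycles $t=1,2,\dots$. In cycle $t$, agent $i$ has a measurement $z_i^t\in\{0,\dots,2^w-1\}$, and at the end of the cycle it has an estimate $x_i^t$.

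The median $m(\mathbf z)$ is the $\lceil n/2\rceil$-th smallest entry of $\mathbf z$. Our lower bounds use only vectors in which one value has a strict majority, so they do not depend on this convention. Logarithms are to base 2. Table~\ref{tab:variables} lists the main symbols.

A protocol is \emph{correct} on a network if, for every constant measurement vector $\mathbf z$, all estimates eventually equal $m(\mathbf z)$ forever. It \emph{tracks the median with window $\tau$} if the following two conditions hold.
\begin{enumerate}
\item For arbitrary time-varying measurements, in all but at most $\tau$ cycles $t$, every estimate has the form
\begin{equation}
x_i^t=m\big(z_1^{t_1},\dots,z_n^{t_n}\big)\quad\text{with all } |t_j-t|\le\tau .
\label{eq:track}
\end{equation}
\item For constant measurements, all estimates equal the median in every cycle $t>\tau$.
\end{enumerate}
The median is 1-Lipschitz in the maximum norm. Hence \eqref{eq:track} bounds the error by the largest change of a measurement within $\tau$ cycles of $t$. Our lower bounds assume only correctness, and our protocols achieve tracking.

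\begin{table}[t]
\caption{Main symbols}
\label{tab:variables}
\centering
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline\hline
$n$ & number of agents\\ \hline
$d_i$ & number of neighbours of agent $i$ (so $r_i=d_i+1$)\\ \hline
$\Delta$ & upper bound on all $d_i$\\ \hline
$w$ & number of bits in a measurement\\ \hline
$z_i^t,\ x_i^t$ & measurement and estimate in cycle $t$\\ \hline
$P$ & largest modulus used for counting\\ \hline
\end{tabular}
\end{table}

\subsection{Communication scheme}

In each cycle every agent transmits once, in the given order, and all its neighbours receive the packet. A \emph{rule} consists of a set of states, an initial state, and three functions $F_{\rm snd}$, $F_{\rm upd}$, $F_{\rm out}$. These are the same for all agents, and all agents are in the initial state before cycle 1.

In its own slot, an agent in state $q$ with measurement $z$ sends $F_{\rm snd}(q,z)$ and moves to $F_{\rm upd}(q,z,\text{own})$. On hearing a packet $\mu$ it moves to $F_{\rm upd}(q,z,\mu)$. In other slots it does nothing. Its estimate is $F_{\rm out}(q,z)$. The slot timer belongs to the modem, and the rule cannot read it. This is the format of \eqref{eq:source}, where $r_i$ can be obtained by counting the packets between two of the agent's own slots.

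The \emph{memory} of a rule on a family of networks is the logarithm of the number of states that occur in executions on those networks. It includes whatever an agent accumulates between one packet and the next.

\section{Memory required for median consensus}
\label{sec:main}

Throughout, $w\ge1$ and $\Delta\ge4$, and implied constants are absolute unless $w$ is said to be fixed.

\begin{theorem}[Known degree bound]
\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(a)] Every rule that is correct on all networks of degree at most $\Delta$ has memory at least
\[
\max\{w,\ \log\log\Delta-2\}
\]
on them. This holds for packets of any length. It remains true if the rule may depend on $n$ and $r_i$, and if agents may also update in slots in which they hear nothing.
\item[(b)] There is a rule, depending only on $w$ and $\Delta$, with one-bit packets and memory $O(w+\log\log\Delta)$, that tracks the median on every network of degree at most $\Delta$ with window $(nw\log\Delta)^{O(1)}$.
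\end{enumerate}
\end{theorem}

\begin{theorem}[No degree bound]
\label{thm:unknown}
\leavevmode
\begin{enumerate}
\item[(a)] If a single rule is correct on all networks, then for every $\Delta$ its memory on networks of degree at most $\Delta$ exceeds $\log\Delta-1$.
\item[(b)] There is a rule, depending only on $w$, with one-bit packets, that tracks the median on every network with window $(nw)^{O(1)}$. On networks of degree at most $\Delta$ it uses $O(\Delta)+(2^w\log\Delta)^{O(1)}$ states. For fixed $w$ its memory is therefore at most $\log\Delta+O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:known}(a)]
On a chain of three agents with measurements $0,c,c$, the first agent must output $c$. Since $c$ is arbitrary, it needs at least $2^w$ states.

Let $S\ge2$ bound the number of states that occur. Discard the other states and redirect transitions into them arbitrarily. This changes no execution on a network of degree at most $\Delta$. Put $L=\operatorname{lcm}(1,\dots,S)$. Every map $\varphi$ from the state set to itself satisfies
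\begin{equation}
\varphi^{j+L}=\varphi^j\qquad(j\ge S).
\label{eq:pump}
\end{equation}

Let $d=2S+L(2S+L)$ and suppose that $d\le\Delta$. Consider a star with $d$ leaves. The centre measures 0 and transmits first. It is followed, in order, by
\begin{itemize}
\item $S$ outer leaves that measure 1,
\item $a$ groups of $L$ inner leaves that measure 1,
\item $b$ groups of $L$ inner leaves that measure 0,
\item $S$ outer leaves that measure 0.
\end{itemize}
For $(a,b)=(S+L,S)$ the median is 1, and for $(a,b)=(S,S+L)$ it is 0. The network is the same in both instances.

We claim that after every cycle the centre and each outer leaf have the same state in both instances, and that the state of an inner leaf depends only on its measurement and its position modulo $L$, and not on the instance. This holds initially. Assume that it holds before a given cycle, so that the centre sends the same packet in both instances.

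The $k$-th leaf hears that packet, passes $k-1$ silent slots, transmits, and passes $d-k$ silent slots. For an inner leaf both numbers are at least $S$, so by \eqref{eq:pump} only $k$ modulo $L$ matters. This proves the claim for the leaves. It also shows that all groups with the same measurement send the same sequence of packets. The inner leaves therefore act on the state of the centre as $\psi^b\circ\varphi^a$, with the same maps $\varphi,\psi$ in both instances. By \eqref{eq:pump} the two compositions are equal, which proves the claim for the centre.

The centre thus has the same estimates in both instances, contradicting correctness. Hence $d>\Delta$. Since $L<3^S$ \cite{Hanson}, we have $d\le 2S+12^S\le16^S$, and so $S>\frac14\log\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}(a)]
Take a star with $\Delta$ leaves. The centre measures 0 and transmits first. Next come $a=\lfloor\Delta/2\rfloor$ leaves that measure 1, and the remaining leaves measure 0. The median is 0. Silent slots now have no effect, so leaves with equal measurements send equal packets in every cycle.

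Suppose that the centre visits at most $a$ states. In any cycle, the first $a$ leaves take it through states $q,\varphi(q),\dots,\varphi^a(q)$, for some $q$ and $\varphi$. Two of these coincide. So $\varphi^a(q)$ lies on an orbit of period at most $a$, and $\varphi^{a+\Delta!}(q)=\varphi^a(q)$.

Insert $\Delta!$ further leaves measuring 1 into the first block. By induction on cycles, the centre ends each cycle in the same state as before, and so does each kind of leaf. The median is now 1, a contradiction. The centre therefore visits at least $a+1>\Delta/2$ states.
\end{proof}

\section{A protocol of optimal memory}
\label{sec:protocol}

We first compute the median with the help of an imaginary one-bit bus that reaches all agents. We then show that the round-robin channel can replace the bus.

\subsection{Computing the median with a bus}

Let $P$ be the least integer such that the product of the primes up to $P$ exceeds $\Delta$. Chebyshev's estimate gives $P=O(\log\Delta)$. An integer in $[0,\Delta]$ is determined by its residues modulo these primes.

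A \emph{bus algorithm} runs in synchronous \emph{steps}. In a step, each agent computes a flag $f_i\in\{0,1\}$ and a modulus $p_i\le P$ from its state. It is then told
\begin{itemize}
\item whether some neighbour is flagged,
\item the number of flagged neighbours modulo $p_i$,
\item the \emph{bus bit} $\bigvee_{j\in V}f_j$.
\end{itemize}
Finally it updates its state, possibly reading its measurement. We take the update to be defined for all states and all answers, so that wrong answers cannot enlarge the state set.

We describe bus algorithms in terms of \emph{sets} and \emph{common variables}. A set of agents costs one bit per agent. A common variable is stored by every agent and is updated only from common variables and bus bits, so its copies agree. The program counter is common. Boolean operations on sets, forming the neighbourhood of a set, and testing a set for emptiness each take $O(1)$ steps.

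Call a sequence of disjoint nonempty sets $W_0,\dots,W_\ell$ a \emph{ladder} if there are positive integers $a_k,b_k$, for $1\le k\le\ell$, with the following property. Every agent of $W_{k-1}$ has exactly $a_k$ neighbours in $W_k$, and every agent of $W_k$ has exactly $b_k$ neighbours in $W_{k-1}$. Counting edges gives $a_k|W_{k-1}|=b_k|W_k|$, so
\begin{equation}
|W_\ell|=|W_0|\prod_{k=1}^{\ell}\frac{a_k}{b_k}.
\label{eq:ratio}
\end{equation}

\begin{lemma}
\label{lem:ladder}
Given nonempty sets $X$ and $U$, a bus algorithm can find a ladder with $W_0\subseteq X$ and $W_\ell\subseteq U$ in which all agents of $W_k$ are at distance $k$ from $X$. It can then list, one at a time in a common variable, the residues of $a_1,b_1,\dots,a_\ell,b_\ell$ modulo all primes up to $P$. It uses $O(1)$ sets, $O(\log P)$ further bits and $(nP)^{O(1)}$ steps.
\end{lemma}

\begin{proof}
We begin with a regularity test for a nonempty set $A$ against a set $B$. For each prime $p\le P$ and each residue $c$, form the set of agents of $A$ that have $c$ neighbours in $B$ modulo $p$. Test whether this set is empty and whether it is all of $A$. Either we find a nonempty proper subset of $A$, or all agents of $A$ have the same number of neighbours in $B$. In the second case the test displays the residues of that number.

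Let $\Lambda_k$ be the set of agents at distance $k$ from $X$, and let $\Lambda_\ell$ be the first such layer that meets $U$. Breadth-first search generates $\Lambda_0,\dots,\Lambda_\ell$ in order, using sets for the visited agents and the last two layers. It recognizes the last layer by intersecting it with $U$, so neither $k$ nor $\ell$ is stored.

Keep one further set $W$, initially
\[
W=\Lambda_0\cup\dots\cup\Lambda_{\ell-1}\cup(\Lambda_\ell\cap U),
\]
and write $W_k=W\cap\Lambda_k$. By repeating the search we can scan the pairs $(W_{k-1},W_k)$ as often as we wish. Apply the following operations until neither is possible.
\begin{enumerate}
\item If some agents in one set of a pair have no neighbour in the other set, delete them from $W$.
\item If operation 1 applies to no pair, and testing one set of a pair against the other finds a nonempty proper subset, shrink the tested set to that subset.
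\end{enumerate}
In each case we take the first opportunity in the scan.

The set $W$ always contains a path with one vertex in each of $\Lambda_0,\dots,\Lambda_\ell$. This is true initially, and operation 1 deletes no vertex of such a path. When operation 1 is impossible, every agent of $W$ lies on such a path, so operation 2 leaves one intact. Hence no $W_k$ becomes empty.

Every operation shrinks $W$, so there are at most $n$ of them. At the end $W_0,\dots,W_\ell$ is a ladder, and one more scan lists the residues.
\end{proof}

The numbers in \eqref{eq:ratio} do not fit in an agent. We handle them with the following result of Chiu, Davida and Litow \cite{CDL}; see also \cite{HAB}.

\smallskip
\noindent\textbf{Fact.} \emph{The product of a list of binary integers, and the quotient and remainder of two binary integers, can be computed by deterministic Turing machines whose work space is logarithmic in the length of the input.}
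\smallskip

We also use the standard facts that the sum of a list and the comparison of two integers need only logarithmic space, and that functions computable in logarithmic space are closed under composition.

\begin{lemma}
\label{lem:bus}
There is a bus algorithm with $O(w+\log\log\Delta)$ bits per agent that behaves as follows on every network of degree at most $\Delta$. Each agent reads its measurement once. All agents finish in the same step, after at most $R=(nw\log\Delta)^{O(1)}$ steps. In that step, and in no other, they overwrite their estimates with the median of the values read.
\end{lemma}

\begin{proof}
Each agent first stores its measurement.

\emph{Cutting the network into pieces.} Keep a nonempty reference set $X$, initially $V$. Set $U=V$ and repeat the following while $U$ is nonempty.

Find the set $U'$ of agents of $U$ with the smallest stored value. This takes $w$ emptiness tests, starting from the most significant bit. Apply Lemma~\ref{lem:ladder} to $X$ and $U'$. If $W_0\ne X$, replace $X$ by $W_0$ and start again with $U=V$. Otherwise declare $W_\ell$ to be the next \emph{piece} and remove it from $U$.

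The set $X$ shrinks fewer than $n$ times. For its final value, the loop produces a partition $Y_1,\dots,Y_M$ of $V$. The stored value is constant on each piece and nondecreasing along the list. Each $Y_h$ is the end of a ladder that starts at the whole of $X$, say of length $\ell_h$ and with parameters $a_{hk},b_{hk}$.

Each piece lies in a single distance layer around $X$, so every nonempty layer contains a piece. Therefore
\begin{equation}
\ell_h<M\qquad(1\le h\le M).
\label{eq:short}
\end{equation}
We keep only $X$. The procedure is deterministic, so the pieces and their ladders can be generated again, in the same order, whenever they are needed.

\emph{An arithmetic problem.} The median is the value on $Y_{h^*}$, where $h^*$ is the least $h$ with $2(|Y_1|+\dots+|Y_h|)\ge n$. By \eqref{eq:ratio}, the sizes $|Y_h|$ are proportional to the integers
\[
N_h=\prod_k a_{hk}\cdot\prod_{g\ne h}\prod_k b_{gk}.
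\]
So $h^*$ is the least $h$ with $2(N_1+\dots+N_h)\ge N_1+\dots+N_M$.

Let $I$ be the string with one record per piece, in which record $h$ lists the residues of all $a_{hk}$ and $b_{hk}$ together with their moduli. The agents can generate $I$ symbol by symbol. By \eqref{eq:short}, its length is $O(M^2P\log P)$.

A fixed Turing machine computes $h^*$ from $I$ in logarithmic space. Indeed, let $\Pi$ be the product of the primes up to $P$. The number in $[0,\Pi)$ with residues $c_p$ is
\[
\Big(\sum_p c_p\,u_p\,\Pi/p\Big)\bmod\Pi ,
\]
where the inverse $u_p$ of $\Pi/p$ modulo $p$ is found by trial. This recovers every $a_{hk}$ and $b_{hk}$ in binary. Products, sums and comparisons then give $h^*$. By the Fact, the whole computation needs $O(\log M+\log P)$ work space, and hence $(MP)^{O(1)}$ time.

\emph{The pieces as a tape.} The term $\log M$ can exceed the memory of an agent, so we store the work tape in the pieces themselves. Divide a binary tape into $M$ blocks of $C\lceil\log P\rceil$ cells, and let every agent of $Y_h$ hold block $h$. For a large enough absolute constant $C$, this tape has room for the work space of the machine and for two counters up to the length of $I$.

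The head position consists of a set, equal to the current piece, and a common offset. To read a cell, the agents of that set put its content on the bus. Writing is local. To move to an adjacent block, generate the pieces again and compare each with the current one, remembering its predecessor.

The position of the input head is kept in the first counter. To read an input symbol, generate $I$ and count symbols in the second counter until that position is reached. The generator of $I$ is suspended during tape operations. We therefore give the tape its own copy of the registers used to generate pieces. There is no deeper nesting.

When $h^*$ is on the tape, generate the pieces once more while counting up to $h^*$. The agents of $Y_{h^*}$ then put their stored value on the bus, one bit at a time, and all agents copy it to their estimates in a final step.

Altogether an agent holds $O(1)$ set bits, $O(1)$ registers of $w$ bits and $O(\log P)$ further bits. Each operation above takes polynomially many steps, and polynomially many are performed.
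\end{proof}

\subsection{Rounds from one-bit packets}
\label{sec:rounds}

Fix an alphabet $\Sigma$ of constant size. In a \emph{round}, each agent chooses a letter and a modulus $p_i\le P$. For every letter it learns whether some neighbour chose it, and how many did modulo $p_i$. It then updates its state.

A round can be implemented in $2|\Sigma|$ cycles. Each agent numbers the cycles modulo $2|\Sigma|$ by counting its own slots. In odd cycles everyone sends 0. In the $c$-th even cycle of a round, an agent sends 1 exactly when it has chosen the $c$-th letter.

For even $t$, the ones that an agent hears between its own slots in cycles $t-1$ and $t+1$ are exactly those sent by its neighbours in cycle $t$. This holds for every transmission order. The agent counts them modulo $p_i$ and notes whether there were any. It performs the update in its own slot in the odd cycle that follows the last letter. All this takes $O(\log P)$ bits.

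\subsection{Removing the bus}

Run the algorithm of Lemma~\ref{lem:bus} in an endless loop, resetting everything except the estimate after each \emph{run}. We simulate this loop in rounds.

The simulation is divided into \emph{epochs}, and each epoch starts the loop afresh. Agent $i$ keeps its epoch number $e_i$, the round $T_i$ at whose end it entered that epoch, and a bit saying whether it is a \emph{leader} of the epoch. It also keeps the number $s_i$ of \emph{stages} that it has completed in the epoch. Initially $e_i=T_i=s_i=0$, and every agent is a leader. We first describe the protocol as if these integers were visible to the neighbours.

Within an epoch, a neighbour $j$ is a \emph{parent} of $i$ if $T_j=T_i-1$, and a \emph{child} if $T_j=T_i+1$. Ancestors and descendants of an agent include the agent itself.

Step $k$ of the bus algorithm is simulated by stages $4k-3,\dots,4k$. These four stages compute, respectively, the bits
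\begin{equation}
\begin{aligned}
v_i^1&=f_i\vee\textstyle\bigvee_{j\text{ child of }i}v_j^1,\\
v_i^2&=v_i^1\vee\textstyle\bigvee_{j\text{ parent of }i}v_j^2,\\
v_i^3&=v_i^2\vee\textstyle\bigvee_{j\text{ neighbour of }i}v_j^2,\\
v_i^4&=v_i^3\vee\textstyle\bigvee_{j\text{ child of }i}v_j^4 .
\end{aligned}
\label{eq:stages}
\end{equation}
The flag $f_i$ is computed in the first stage. In the third stage the agent also records whether a neighbour is flagged, and how many are modulo $p_i$. In the fourth stage, a leader with $v_i^4\ne v_i^1$ raises an \emph{alarm}. An agent that raises no alarm performs the update of the bus algorithm, using $v_i^2$ as the bus bit. The latest values of $f_i,v_i^1,\dots,v_i^4$ are visible to the neighbours.

Stage $s_i+1$ is \emph{ready} at $i$ when two conditions hold. First, every neighbour $j$ has $e_j=e_i$ and $s_j\ge s_i$. Second, in stages of the first and fourth kind all children have completed the stage, and in stages of the second kind all parents have.

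At the end of each round, agent $i$ acts as follows.
\begin{enumerate}
\item[R1.] If a neighbour is in epoch $e_i+1$, it enters that epoch as a non-leader.
\item[R2.] Otherwise, if its next stage is ready, it evaluates the stage. If this raises an alarm, it enters epoch $e_i+1$ as a leader. If not, the stage is completed and $s_i$ increases by one.
\end{enumerate}
On entering an epoch, the agent records $T_i$, sets $s_i=0$ and resets the bus algorithm. It keeps its estimate.

\begin{lemma}
\label{lem:sync}
The following hold, where $i$ and $j$ are any two neighbours.
\begin{enumerate}
\item[(i)] At all times $|e_i-e_j|\le1$.
\item[(ii)] If $i$ enters an epoch, then $j$ enters it at most one round later.
\item[(iii)] Whenever $e_i=e_j$, we have $|s_i-s_j|\le1$.
\item[(iv)] The leaders of an epoch are exactly the agents with no parent. In particular, every agent descends from a leader.
\item[(v)] If no agent changes epoch during $n$ consecutive rounds, then all agents are in one epoch, and the least stage count increases during those rounds.
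\end{enumerate}
\end{lemma}

\begin{proof}
An epoch number grows by at most one per round, and by R1 it does grow when a neighbour is ahead. This gives (i) and (ii). An agent increases $s_i$ only when $j$ is in the same epoch and $s_j\ge s_i$, which gives (iii).

An agent enters by R1 exactly when some neighbour entered the epoch in an earlier round. By (ii), such a neighbour is a parent. In epoch 0 there are no parents and everyone is a leader. This gives (iv).

In (v), all epoch numbers are equal, since otherwise R1 would apply somewhere. Let $s$ be the least stage count. An agent with $s_i=s$ waits only for its children, only for its parents, or for nobody, according to the kind of stage $s+1$. The parent relation is acyclic. So in each round at least one such agent completes the stage, until none is left.
\end{proof}

By (i)--(iii), it is enough to store and send $e_i$ and $T_i$ modulo 3, and $s_i$ modulo 4. Each agent also counts rounds modulo 3. These residues and the five visible bits form a letter from an alphabet of constant size, so Section~\ref{sec:rounds} applies. By (iii), no visible bit is overwritten before the neighbours that need it have used it.

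Fix an epoch that is entered. By (ii) every agent enters it, so its parent relation is well defined. Equations \eqref{eq:stages} and the updates of the bus algorithm then define values for \emph{all} steps of the epoch, if we ignore alarms and departures. For this purpose, a measurement that agent $i$ never actually reads is taken to be $z_i^1$. By induction on rounds, every value actually computed in the epoch agrees with the value so defined.

Call a step \emph{split} if some but not all leaders have $v^1=1$ in it.

\begin{lemma}
\label{lem:split}
\leavevmode
\begin{enumerate}
\item[(i)] In every step, $v_i^2=1$ only if some agent is flagged. In a step that is not split, every $v_i^2$ equals the bus bit and no alarm is raised.
\item[(ii)] If step $k$ is split, some agent never completes stage $4k$ of the epoch.
\item[(iii)] There are at most $n$ epochs in the whole execution, however the measurements vary.
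\end{enumerate}
\end{lemma}

\begin{proof}
In a given step, let $\mathcal L$ be the set of leaders with $v^1=1$. By \eqref{eq:stages}, $v_i^1=1$ exactly when $i$ has a flagged descendant. By Lemma~\ref{lem:sync}(iv), $\mathcal L$ is empty exactly when nobody is flagged. Moreover, $v_i^2=1$ exactly when $i$ belongs to the set $D$ of descendants of $\mathcal L$.

If $\mathcal L$ is empty, all the bits are 0. If $\mathcal L$ contains every leader, then $D=V$, and every leader has $v^1=v^4=1$. This proves (i).

Suppose that step $k$ is split. Then $D$ is nonempty, and it misses the leaders outside $\mathcal L$. Since the graph is connected, there are neighbours $j'\in D$ and $j\notin D$. Choose an ancestor $u'\in\mathcal L$ of $j'$, and a leader $u$ that is an ancestor of $j$. Then $u\notin\mathcal L$, so $v_u^1=0$. On the other hand $v_j^3=1$, so $v_u^4=1$. If $u$ ever evaluates stage $4k$, it raises an alarm instead of completing it. This proves (ii).

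For (iii), suppose that the next epoch is entered. Its leaders are the agents that raise an alarm in the present epoch, and so they form a nonempty subset of the present leaders. We show that the subset is proper.

By (i) there is a split step. Let $k$ be the first, and choose $u,u',j,j'$ as above. The leader $u'$ raises no alarm before step $k$, and none in step $k$, where $v^1_{u'}=1$. To raise one later, it would have to evaluate stage $4k+4$. That stage waits for children, so $j'$ would have completed stage $4k+3$. Then its neighbour $j$ would have completed stage $4k+2$. That stage waits for parents, so $u$ would have completed it too. But $u$ never completes stage $4k$.

Thus $u'$ is not a leader of the next epoch. The number of leaders starts at $n$ and decreases with every epoch, which proves (iii).
\end{proof}

\subsection{Convergence analysis}

\begin{proof}[Proof of Theorem~\ref{thm:known}(b)]
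The protocol has one-bit packets. By Lemma~\ref{lem:bus} and Section~\ref{sec:rounds}, its memory is $O(w+\log\log\Delta)$. A round lasts a constant number of cycles, so it suffices to prove tracking with time measured in rounds.

Put $H=n(8R+n)$. Call round $T$ \emph{quiet} if $T>H$ and no agent changes epoch in rounds $T-H+1,\dots,T+H$. By Lemma~\ref{lem:split}(iii), epoch changes occur in at most $n^2$ rounds. Hence at most $(2n^2+1)H$ rounds are not quiet.

Let $T$ be quiet, and fix an agent $i$. Let $k=\lfloor s_i/4\rfloor$ at the end of round $T$. By Lemma~\ref{lem:sync}(v), the least stage count grows by at least $8R+n$ in each half of the interval around $T$. In particular $k\ge2R$. By Lemma~\ref{lem:sync}(iii), any two stage counts differ by less than $n$, so every agent completes stage $4k$ by round $T+H$.

By Lemma~\ref{lem:split}(ii), none of the steps $1,\dots,k$ is split. By Lemma~\ref{lem:split}(i), these steps form a true execution of the bus algorithm. The estimate of $i$ is therefore the median of the values read in the last run that ends by step $k$.

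Runs have at most $R$ steps, so this run begins at a step $k_0>k-2R$. At the end of round $T-H$, every stage count was at most
\[
(4k+3)-(8R+n)+(n-1)<4k_0 .
\]
Measurements are read only in the fourth stage of a step. All values of this run were thus read in rounds $T-H+1,\dots,T+H$. This proves \eqref{eq:track} at every quiet round.

Now let the measurements be constant. Within an epoch, whether a step is split depends only on its set of flagged agents. If the first run has no split step, all later runs repeat it, and the epoch never ends. Otherwise some step $k\le R$ is split. By Lemmas~\ref{lem:sync}(v) and~\ref{lem:split}(ii), some agent then leaves the epoch no later than $4Rn$ rounds after all have entered it.

Entering an epoch takes at most $n$ rounds, and there are at most $n$ epochs. So all epoch changes occur in the first $n(n+4Rn)$ rounds, and every round after $n(n+4Rn)+H$ is quiet. Both tracking conditions hold with $\tau=O(n^2H)$.
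\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}(b)]
Add a preliminary round in which every agent sends the same letter and counts exactly the ones it hears. This gives $d_i$ and uses $O(\Delta)$ states on networks of degree at most $\Delta$. Afterwards the agent keeps only the number $\lambda_i$ of binary digits of $d_i$.

Modify the bus algorithm so that it begins by finding a degree bound. In step $2k-1$, for $k=1,2,\dots$, an agent that is still searching raises its flag exactly when $\lambda_i>k$. It raises no flag in even steps. It stops searching at the first $k$ for which the bus bit of step $2k-1$ is 0. From then on it raises no flag in odd steps. In even steps it runs the loop of Lemma~\ref{lem:bus} with degree bound $2^{k+1}$.

In a true execution all agents stop at $k=\max_j\lambda_j$, so the bound is valid and is at most $4n$. Count the search as part of the first run. The preceding proof then applies with $R=(nw)^{O(1)}$, because the later odd steps have no flagged agent and are never split.

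It remains to bound the memory when some bus bits are wrong. By Lemma~\ref{lem:split}(i), an agent passes from $k$ to $k+1$ only if some agent $j$ is flagged in step $2k-1$. This requires $\lambda_j>k$. Hence $k\le\log\Delta+1$ at every agent in every epoch. After the preliminary round, only $(2^w\log\Delta)^{O(1)}$ states occur.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined, up to a constant factor, the memory needed for median consensus by deterministic anonymous agents on a lossless round-robin channel. With a known degree bound it is $\Theta(w+\log\log\Delta)$ bits. This is achieved with one-bit packets, without storing the neighbour count used in \cite{source}, and without any parameter that depends on $n$. With no degree bound and fixed $w$, the memory of one neighbour counter is necessary and, up to an additive constant, sufficient.

The protocol is meant to locate the limit. Its running time is a polynomial of high degree, and we do not propose it as a practical replacement for \eqref{eq:source}. Its proof needs a common start, a fixed graph and reliable delivery, whereas the experiments in \cite{source} include packet loss. The best constant in front of $\log\log\Delta$, and the best running time at this amount of memory, remain open.

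\begin{thebibliography}{99}

\bibitem{source} G. Vasiljevi\'c, T. Petrovi\'c, B. Arbanas, and S. Bogdan, ``Dynamic median consensus for marine multi-robot systems using acoustic communication,'' \emph{IEEE Robot. Autom. Lett.}, vol.~5, 2020. arXiv:2205.01948.

\bibitem{FGP} M. Franceschelli, A. Giua, and A. Pisano, ``Finite-time consensus on the median value with robustness properties,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{YCK} S. Yu, Y. Chen, and S. Kar, ``Dynamic median consensus over random networks,'' arXiv:2110.05317, 2021.

\bibitem{BTV} F. B\'en\'ezit, P. Thiran, and M. Vetterli, ``Interval consensus: From quantized gossip to voting,'' in \emph{Proc. ICASSP}, 2009.

\bibitem{MPV} E. Mossel, A. Prakash, and G. Valiant, ``Computation in anonymous networks,'' arXiv:1306.4151, 2013.

\bibitem{HOT} J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, ``Distributed anonymous discrete function computation,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011. arXiv:1004.2102.

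\bibitem{CGHE} P. Czerner, R. Guttenberg, M. Helfrich, and J. Esparza, ``Decision power of weak asynchronous models of distributed computing,'' in \emph{Proc. PODC}, 2021.

\bibitem{onebit} ``From one bit to logarithmic messages: Efficient computation in anonymous dynamic networks,'' arXiv:2612.40541.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Fundamental limitations for anonymous distributed systems with broadcast communications,'' in \emph{Proc. Allerton Conf.}, 2015.

\bibitem{SHL} R. E. Stearns, J. Hartmanis, and P. M. Lewis, ``Hierarchies of memory limited computations,'' in \emph{Proc. Symp. Switching Circuit Theory and Logical Design}, 1965.

\bibitem{PV} D. Pritchard and S. Vempala, ``Symmetric network computation,'' in \emph{Proc. SPAA}, 2006.

\bibitem{DMS} P. F. Dietz, I. I. Macarie, and J. I. Seiferas, ``Bits and relative order from residues, space efficiently,'' \emph{Inf. Process. Lett.}, vol.~50, 1994.

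\bibitem{DV} G. A. Di Luna and G. Viglietta, ``Computing in anonymous dynamic networks is linear,'' in \emph{Proc. FOCS}, 2022.

\bibitem{AEK} Y. Afek, Y. Emek, and N. Kolikant, ``The synergy of finite state machines,'' in \emph{Proc. OPODIS}, 2018.

\bibitem{Chang} E. J. H. Chang, ``Echo algorithms: Depth parallel operations on general graphs,'' \emph{IEEE Trans. Softw. Eng.}, vol.~SE-8, 1982.

\bibitem{Awerbuch} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, vol.~32, 1985.

\bibitem{Hanson} D. Hanson, ``On the product of the primes,'' \emph{Canad. Math. Bull.}, vol.~15, 1972.

\bibitem{CDL} A. Chiu, G. Davida, and B. Litow, ``Division in logspace-uniform $NC^1$,'' \emph{RAIRO Theor. Inform. Appl.}, vol.~35, 2001.

\bibitem{HAB} W. Hesse, E. Allender, and D. A. M. Barrington, ``Uniform constant-depth threshold circuits for division and iterated multiplication,'' \emph{J. Comput. Syst. Sci.}, vol.~65, 2002.

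\end{thebibliography}

\end{document}
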